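\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Uniqueness Criterion for Reflected Brownian Motion\\
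with Singular Covariance and Nonzero Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reflected load and its running maximum form a reflected diffusion in an
orthant whose covariance matrix is singular. We determine for which
covariances the completely-$\cS$ condition on the reflection matrix makes
such a model well posed. Assume that the coefficients are constant and that
every coordinate has nonzero variance. We prove, in any dimension, that
uniqueness in law holds for all completely-$\cS$ matrices, all drifts and all
starting points if and only if the rows of the volatility matrix are
\emph{positively} independent, meaning that no row is a nonnegative
combination of the others. The theorem of Taylor and Williams is the case of
linearly independent rows.
\vskip 0pt
The same condition is necessary and sufficient for comparison between bounded
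viscosity subsolutions and supersolutions, for all completely-$\cS$ matrices,
in a class of degenerate HJB systems with oblique boundary conditions. In this
class the data are bounded, the running data are Lipschitz, the cost is convex
in the control, and the control acts on the drift in the directions of the
noise.
\end{abstract}

\section{Introduction}

A consumer who is billed for its peak demand has to keep track of its load
$L$ and of the running maximum $M$ of that load. Carmona and Cui \cite{CC}
study the resulting control problem for a data center whose load is reflected
at a floor $\underline\ell$. In the coordinates $(L-\underline\ell,M-L)$ their
state lives in a quadrant and, once the drift is removed, solves an equation
of the form
\begin{equation}
\label{fo:state}
X_t=x+\mu t+\sigma W_t+RK_t\in\RR^d_+,
\end{equation}
where $W$ is a Brownian motion and $K^i$ increases only when $X^i=0$. In their
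model $\sigma$ is a multiple of $(1,-1)^\top$, so the covariance
$\Sigma=\sigma\sigma^\top$ has rank one. To prove a comparison principle, they
check that the operator is degenerate elliptic and that $R$ is
completely-$\cS$, and then appeal to the work of Dupuis and Ishii \cite{DI91}.
Their triangular matrix does satisfy the stronger condition which that theory
requires. The two properties they single out are not sufficient in general,
and this raises the question studied here. For which singular covariances is
the completely-$\cS$ condition enough?

\vskip 2pt
There are two general theories for \eqref{fo:state}. The first is pathwise
\cite{HR,DI93}, with counterparts for viscosity solutions \cite{DI91,IK}. It
allows any covariance, but it restricts $R$, typically through a spectral
radius condition. Some restriction is needed, since a completely-$\cS$ matrix
guarantees uniqueness neither for the deterministic Skorokhod problem
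\cite{BE} nor pathwise for a planar Brownian input \cite{BB}. The second theory
is due to Taylor and Williams \cite{TW}, and was extended to polyhedra by Dai
and Williams \cite{DW}. It gives uniqueness in law for every completely-$\cS$
matrix, which is optimal \cite{RW}, but it requires $\Sigma$ to be nonsingular.
Singular covariances have been studied for special reflection matrices, for
instance for reflected Brownian motion perturbed by its maximum \cite{CD} and
for degenerate competing particles \cite{IKa}. We know of no earlier result on
uniqueness for general completely-$\cS$ matrices with a singular covariance.

\vskip 4pt
The answer is that linear independence of the rows of $\sigma$ should be
replaced by positive independence, in the sense of Davis \cite{Da}. We obtain:
(i) uniqueness in law for every completely-$\cS$ matrix and every constant
drift when the rows are positively independent (Theorem~\ref{thm:main});
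(ii) for every $\sigma$ whose rows are nonzero and not positively independent,
a completely-$\cS$ matrix for which uniqueness fails
(Theorem~\ref{thm:converse}); and (iii) the same dichotomy for the comparison
principle, for the control problems with bounded data described in
Section~\ref{se:cost} (Theorem~\ref{thm:comparison}). The condition holds for
any number of loads with nonsingular joint noise, each paired with its own
running maximum, and it can hold for a noise of rank three in arbitrarily high
dimension. We do not address pathwise uniqueness, variable $\sigma$ or $R$, or
coordinates without noise.

\vskip 2pt
From \cite{TW}, which builds on \cite{BP}, we take the induction on the
dimension and the reduction to an ergodic property of the process conditioned
to escape from the corner. There this property rests on compactness and
positivity of the exit kernel, which come from ellipticity. In our setting the
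missing directions are explored only at the boundary, and the conditioned
process might avoid some face altogether. The main new step is to exclude this
by carrying a stronger statement through the induction: without drift, the law
of the \emph{increments} $(W,K)$ at an independent exponential time is H\"older
continuous in total variation as a function of the starting point. This yields
an inequality of Doeblin--Fortet type \cite{DF}, and from it a Harnack
inequality for escape probabilities. The passage from a minorization and a
Harnack inequality to conditional ergodicity follows \cite{CV,CK24}, and we
handle the drift with Nummelin's splitting \cite{Nu}.

\section{The Reflected Control Problem in the Orthant}

Let $D=\RR^d_+$, let $\sigma$ be a $d\times n$ matrix with rows $\sigma_i$, and
let $R$ be a $d\times d$ matrix with columns $R^i$. Inequalities between
vectors hold coordinate by coordinate. Throughout, $R$ is
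\emph{completely-$\cS$}: for each nonempty $J\subset\{1,\dots,d\}$ there is
$k>0$ in $\RR^J$ with $R_{JJ}k>0$. Then $R^\top$ is also completely-$\cS$
\cite[Lemma 3]{RW}.

\subsection{Underlying state process}

\begin{definition}[Solution]
\label{de:solution}
A solution with data $(x,\mu)\in D\times\RR^d$ consists of a filtered
probability space, an $n$-dimensional Brownian motion $W$ for this filtration,
and a continuous adapted nondecreasing $\RR^d$-valued process $K$ with
$K_0=0$, such that the process $X$ in \eqref{fo:state} stays in $D$ and
$\int_0^\infty X^i\,dK^i=0$ for every $i$. Uniqueness holds for $(x,\mu)$ if
$Z=(W,K)$ has the same law for all such solutions.
\end{definition}

We write $\Gamma(w,k)=\sigma w+Rk$, so that $X_t=x+\mu t+\Gamma Z_t$. The range
of $\Gamma$ is denoted by $V$, and $V_+=V\cap D$. The space $V$ may be smaller
than $\RR^d$.

\begin{definition}[Positive independence]
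The rows of $\sigma$ are positively independent if no $\sigma_i$ can be written
as $\sum_{j\ne i}c_j\sigma_j$ with all $c_j\ge0$.
\end{definition}

Equivalently, no null vector of $\Sigma$ has exactly one negative coordinate.
By Farkas' lemma, the condition is also equivalent to the existence of
$w^1,\dots,w^d\in\RR^n$ such that
\begin{equation}
\label{fo:farkas}
\sigma_i\cdot w^i=-1,\qquad \sigma_j\cdot w^i\ge0\quad(j\ne i).
\end{equation}
In words, the noise can drive the state toward each face without driving it
toward any other.

\begin{remark}[Examples]
Consider $N$ reflected loads with linearly independent volatility vectors
$\varsigma_1,\dots,\varsigma_N$. The distances of the loads to their floors and
to their running maxima form a process in $\RR^{2N}_+$ whose volatility matrix
has rows $\pm\varsigma_j$. These rows are positively independent, although
$\Sigma$ has rank $N$. Each load may then react to every floor and to every new
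peak in the system, provided the matrix describing these reactions is
completely-$\cS$. The rows $(\cos\frac{2\pi j}d,\sin\frac{2\pi j}d,1)$,
$1\le j\le d$, are positively independent for every $d$.
\end{remark}

\subsection{Cost Functional and Value Function}
\label{se:cost}

Fix $T>0$ and a nonempty compact convex set $A\subset\RR^n$. Let
$b:[0,T]\times D\to\RR^n$ and $f:[0,T]\times D\times A\to\RR$ be bounded and
Lipschitz, with $f$ convex in its last variable, and let $g:D\to\RR$ be bounded
and continuous. A \emph{controlled solution} from $(t,x)$ is defined as in
Definition~\ref{de:solution}, with a progressively measurable $A$-valued
process $a$ and
\[
dX_s=\bigl[\mu+\sigma(b(s,X_s)+a_s)\bigr]ds+\sigma\,dW_s+R\,dK_s,\qquad X_t=x.
\]
As in \cite{CC}, the control acts in the directions of the noise. The value
function is
\begin{equation}
\label{fo:value}
v(t,x)=\inf\EE\Bigl[\int_t^Tf(s,X_s,a_s)\,ds+g(X_T)\Bigr],
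\end{equation}
the infimum being over all controlled solutions from $(t,x)$.

\section{Regularity of the State Process}

The letters $c,C$ denote positive constants which may change from line to line.
We begin with a known deterministic estimate.

\begin{lemma}[Oscillation inequality, {\cite[Theorem 5.1]{Wi}}]
\label{le:osc}
Let $\delta\ge0$ and let $y=\xi+Rk$ be c\`adl\`ag paths, with $y$ in $D$, $k$
nondecreasing, and $k^i$ increasing only when $y^i\le\delta$. On every time
interval, $\osc k+\osc y\le C(\osc\xi+\delta)$, where $C$ depends only on $R$.
\end{lemma}

\begin{proposition}[Existence and compactness]
\label{pr:basic}
For every $\sigma$, a solution exists for all data. If $(x_j,\mu_j)\to(x,\mu)$,
any corresponding sequence of solutions is tight, and its limit points are
solutions with data $(x,\mu)$.
\end{proposition}

\begin{proof}
Tightness follows from Lemma~\ref{le:osc}. The conditions of
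Definition~\ref{de:solution}, including the independence of future increments
of $W$ from the past of $Z$, pass to weak limits. For existence, fix
$\delta>0$. Whenever the path hits $\partial D$, let $J$ be the set of
coordinates which are at most $\delta$, and add $c\delta k^J$ to $K$, where
$k^J\ge0$ is a fixed vector supported on $J$ with $(Rk^J)_J>0$. For small $c$,
the new position is at distance of order $\delta$ from $\partial D$, so the jumps
do not accumulate. Now let $\delta\to0$ and apply Lemma~\ref{le:osc} again.
\end{proof}

We use two standard facts freely. Conditionally on the past at a finite
stopping time $\tau$, the process $Z_{\tau+\cdot}-Z_\tau$ is a solution with data
$(X_\tau,\mu)$. Also, $r^{-1}Z_{r^2\cdot}$ is a solution with data $(x/r,r\mu)$.

\vskip 4pt
\emph{From here to the end of Section~\ref{se:unique}, the rows of $\sigma$ are
positively independent.} In particular they are nonzero. We can therefore choose
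$\nu>0$ with $R^\top\nu>0$ and $\sigma^\top\nu\ne0$. Set
$\|y\|=\sum_i\nu_i|y_i|$ and
\[
\tau_r=\inf\{t:\|X_t\|\ge r\},\qquad \theta_r=\inf\{t:\|X_t\|\le r\}.
\]
Thus $\theta_0$ is the hitting time of the corner, and
\begin{equation}
\label{fo:norm}
\|X_t\|=\|x\|+(\nu\cdot\mu)t+\nu\cdot\sigma W_t+\nu\cdot RK_t
\end{equation}
is the sum of a nondegenerate Brownian motion with drift and a nondecreasing
process.

\begin{lemma}[Exit and occupation estimates]
\label{le:exit}
Every solution has the following properties.
\begin{itemize}[leftmargin=24pt]
\item[(i)] If $\|x\|\le r$ and $r|\mu|\le1$, then $\EE\tau_r\le Cr^2$ and
$\EE\sup_{t\le\tau_r}|Z_t|\le Cr$, and $\|X\|$ exceeds $r$ immediately after
$\tau_r$. If $\mu=0$, then $\PP[\tau_r<\theta_0]\ge\|x\|/r$.
\item[(ii)] $\EE\int_0^t\one_{\{\min_iX^i_s\le\delta\}}ds\le C\delta(\sqrt t+|\mu|t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{fo:norm}, Lemma~\ref{le:osc}, Doob's inequality
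and optional stopping. For (ii), apply It\^o's formula to $\chi(X^i)$, where
$\chi'(y)=-(\delta-y)^+$. Since $|\chi'|\le\delta$,
\[
\tfrac12|\sigma_i|^2\,\EE\int_0^t\one_{\{X^i_s\le\delta\}}ds
\le C\delta\,\EE\bigl[|X_t-x|+|\mu|t+|K_t|\bigr],
\]
and Lemma~\ref{le:osc} bounds the right-hand side.
\end{proof}

The next lemma is the only direct use of \eqref{fo:farkas}. It is proved in the
appendix.

\begin{lemma}[Minorization]
\label{le:minor}
Let $d\ge2$, and let $z_0=(w_0,k_0)$ satisfy $k_0>0$ and $\Gamma z_0>0$. There
are $\kappa,L_0>0$ such that, for each small $r>0$, there is $c>0$ with the
following property. For every $t\in[\frac12,1]$ and every solution with
$\|x\|\le r$ and $|\mu|\le c$,
\[
\PP\Bigl[Z_t\in dz,\ \sup_{s\le t}|Z_s|<L_0\Bigr]\ge c\,\one_{\{|z-z_0|<\kappa\}}\,dz .
\]
If $\|x\|=r$, the event on the left may be intersected with $\{\theta_0>t\}$.
\end{lemma}

We write $\cL(\cdot)$ for a law and $\dTV$ for the total variation distance.

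\begin{lemma}[Merging near the corner]
\label{le:merge}
Let $d\ge2$. Suppose that uniqueness holds for the data
$(x+\mu t+\Gamma z,\mu)$ whenever $t>0$ and $x+\mu t+\Gamma z\in D$. Then, for
any two solutions $Z,Z'$ with data $(x,\mu)$ and any $\zeta\in\ker\Gamma$,
\[
\dTV\bigl(\cL(Z_1+\zeta),\cL(Z'_1)\bigr)\le C(|x|+|\zeta|)^{\beta_0},
\]
where $\beta_0\in(0,1]$ and $C$ depend only on $\sigma,R,\mu$.
\end{lemma}

\begin{proof}
Let $\phi$ be Borel with $|\phi|\le1$. For $0<t\le1$, let $U(t,z)$ be the
expectation of $\phi(z+Z_{1-t})$ for the data $(x+\mu t+\Gamma z,\mu)$. By
uniqueness, $U$ satisfies the mean value identity at stopping times. Let
$O(\rho)$ be its oscillation over $0<t\le\rho^2$, $|z|\le\rho$.

Fix $z_0=(0,k_0)$ with $k_0>0$ and $Rk_0>0$, and fix a small $\eps>0$. Let $\rho$
be small and $|x|\le\eps\rho$. Start from $(t,z)$ with $t\le(\eps\rho)^2$ and
$|z|\le\eps\rho$, and stop $(t+s,z+Z_s)$ when $t+s=\rho^2$ or $|Z_s|=L_0\rho$. By
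Lemma~\ref{le:minor} and scaling, the law of the stopped position dominates
$c$ times the uniform law on
$\{\rho^2\}\times\{|z'-\rho z_0|<\rho\kappa/2\}$. This law does not depend on
$(t,z)$, so $O(\eps\rho)\le(1-c)O((L_0+1)\rho)$. Iterating,
$O(\rho)\le C\rho^{\beta_0}$ for $\rho\ge|x|$. Finally
$\EE\phi(Z_1+\zeta)=\EE U(t,Z_t+\zeta)$ and $\EE\phi(Z_1')=\EE U(t,Z'_t)$, and we
let $t\downarrow0$.
\end{proof}

\section{Uniqueness in Law}
\label{se:unique}

Let $\ee$ be an independent exponential time with mean one.

\begin{theorem}[Uniqueness and stability]
\label{thm:main}
Assume that the rows of $\sigma$ are positively independent and that $R$ is
completely-$\cS$.
\begin{itemize}[leftmargin=24pt]
\item[(i)] Uniqueness holds for every $(x,\mu)\in D\times\RR^d$.
\item[(ii)] There are $C>0$ and $\beta\in(0,1]$ such that, for $\mu=0$ and all
starting points $x,x'\in D$,
\[
\dTV\bigl(\cL_x(Z_\ee),\cL_{x'}(Z_\ee)\bigr)\le C|x-x'|^\beta .
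\]
\end{itemize}
\end{theorem}

The proof takes up this section, and proceeds by induction on $d$. If $d=1$,
then (i) follows from Skorokhod's formula. For (ii), put $B=\sigma_1\cdot W$ and
$B^*_t=\max_{s\le t}(-B_s)$, so that $RK_t=(B^*_t-x)^+$. The explicit density of
$(B_1,B^*_1)$ has bounded variation, and the component of $W$ orthogonal to
$\sigma_1$ is independent of $B$. By scaling, the distance at a fixed time $t$ is
at most $C|x-x'|/\sqrt t$, and we integrate in $t$.

From now on $d\ge2$, and both statements are assumed in dimension $d-1$. Until
the end of the proof, $\beta$ denotes an exponent valid for the $d$ systems
obtained by deleting one coordinate. These systems inherit both hypotheses.

\subsection{Away from the corner}

Until $X^i$ vanishes, $K^i$ is zero and $(W,(K^j)_{j\ne i})$ solves the system
without coordinate $i$. A stopped solution of that system can be continued to
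a solution for all times, so its law is determined. Choose $i$ with $x_i$
maximal, stop when $X^i=x_i/2$, and repeat. By continuity of the paths, these
stopping times can accumulate only at $\theta_0$. Hence all solutions with data
$(x,\mu)$ have the same law up to $\theta_0$. We denote it by $\PP^\mu_x$, and we
omit $\mu$ when it is zero. These laws form a Borel strong Markov family.

\begin{lemma}[One exponential step]
\label{le:step}
Let $Z,Z'$ be solutions without drift started from $y,y'\in D$, with
$\|y\|\ge\rho$ and $\|y-y'\|\le\delta\le\rho/2$. For $s>0$,
\[
\dTV\bigl(\cL(Z_{s\ee}),\cL(Z'_{s\ee})\bigr)\le C(\delta/\sqrt s)^\beta+Ce^{-c\rho/\sqrt s}.
\]
\end{lemma}

\begin{proof}
For some $i$ both $y_i$ and $y'_i$ exceed $c\rho$. By Lemma~\ref{le:osc}, either
process reaches face $i$ before time $s\ee$ with probability at most
$Ce^{-c\rho/\sqrt s}$. Apply (ii), rescaled, to the system without coordinate $i$.
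\end{proof}

We shall use this lemma through the following \emph{step coupling at scale $r$}.
Let the starting points satisfy $\|y-y'\|\le\delta$, put
\[
\gamma=(2+5/\beta)^{-1},\qquad \eps=(\delta/r)^\gamma,
\]
and assume $\eps\le\frac12$. Build the two solutions in steps whose durations
are exponential with mean $\eps^4r^2$, using a maximal coupling of the two
increments of $Z$ at each step. The two durations need not agree. Call a step
\emph{good} if the increments agree and neither state moves by more than
$\eps r/4$ during the step. Good steps preserve $X-X'$. If $\|X\|>\eps r$ after
a succession of good steps, then by Lemmas~\ref{le:step} and~\ref{le:osc}
\begin{equation}
\label{fo:bad}
\text{the next step is bad with conditional probability at most } C\eps^5,
\end{equation}
and if it is good, neither path meets the corner during it.

\subsection{Escape from the corner}

Let $S=\{y\in V_+:\|y\|=1\}$. Apply Lemma~\ref{le:minor} to $z_0=(0,k_0)$ with
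$k_0>0$ and $Rk_0>0$, take images under $\Gamma$, and rescale. We obtain $L>1$,
$t_*,c_0,\mu_0>0$ and a probability measure $\fm$ such that
\begin{equation}
\label{fo:doeblin}
\PP^\mu_x\bigl[X_{t_*}\in\cdot\,,\ t_*<\tau_L\wedge\theta_0,\ |K_{t_*}|\ge1\bigr]\ge c_0\,\fm
\qquad(x\in S,\ \mu\in V,\ |\mu|\le\mu_0).
\end{equation}
Here $\fm$ is uniform on a ball of $V$ contained in $\{y\in D:1<\|y\|<L\}$ and
in the convex cone $\mathcal C=\Gamma(\RR^n\times\RR^d_+)$.

\begin{proposition}[Harnack inequality for escape probabilities]
\label{pr:harnack}
There is $\alpha\in[0,1)$ such that
\begin{equation}
\label{fo:harnack}
c\|x\|^\alpha\le\PP_x[\tau_1<\theta_0]\le C\|x\|^\alpha
\qquad(x\in V_+,\ 0<\|x\|\le1).
\end{equation}
If $\alpha=0$, then $\PP_x[\theta_0=\infty]=1$ for all $x\in V_+\setminus\{0\}$.
\end{proposition}

\begin{proof}
Let $p(r)$ and $\underline p(r)$ be the supremum and the infimum of
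$\PP_x[\tau_1<\theta_0]$ over $x\in rS$, for $0<r\le1$. By scaling and the Markov
property, $p$ is nondecreasing and submultiplicative, and $\underline p$ is
supermultiplicative. Also $\underline p(r)\ge r$. Thus
$\alpha=\lim_{r\to0}\log p(r)/\log r$ exists in $[0,1]$, and
\begin{equation}
\label{fo:fekete}
\underline p(r)\le r^\alpha\le p(r).
\end{equation}

\emph{Step 1: a dichotomy.} Suppose $\PP_\fm[\theta_0=\infty]>0$. By
\eqref{fo:doeblin} and scaling, $\PP_x[\theta_0=\infty]\ge c$ on
$V_+\setminus\{0\}$. Then $\PP_x[\theta_0\le t]\le(1-c)\PP_x[\theta_\eps\le t]$,
and letting $\eps\downarrow0$ shows that the corner is never hit. The
proposition holds with $\alpha=0$.

Assume from now on that $\PP_\fm[\theta_0<\infty]=1$. Then \eqref{fo:doeblin}
gives $p(r)<1$ for small $r$, so $\alpha>0$. Moreover $\mathcal C=V$. Otherwise
some nonzero linear form $l$ on $V$ would be nonnegative on $\mathcal C$. The
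process $l(X)$ would be nondecreasing, and positive at time $0$ under $\PP_\fm$,
so the corner would not be hit.

\emph{Step 2: a recursion for the modulus of continuity.} On $V_+$ define
$h(y)=\int_1^2\PP_y[\tau_a<\theta_0]\,da$. Then $h(X)$, stopped at
$\tau_1\wedge\theta_0$, is a martingale, and by Lemma~\ref{le:exit}
\[
\tfrac12\PP_y[\tau_1<\theta_0]\le h(y)\le\PP_y[\tau_1<\theta_0].
\]
Fix $\delta>0$. For $r\ge\delta$, let $\omega(r)$ be the supremum of
$|h(y)-h(y')|$ over $y,y'\in V_+$ with $\|y\|\le r$ and $\|y-y'\|\le\delta$. Put
$\gamma_1=\gamma\alpha/2$. We claim that, for $\Lambda\ge2$ and $2\Lambda r\le1$,
\begin{equation}
\label{fo:DF}
\omega(r)\le p(1/\Lambda)\,\omega(2\Lambda r)+C_\Lambda(\delta/r)^{\gamma_1}p(2\Lambda r),
\qquad\text{and}\qquad \omega(1)\le C\delta^{\gamma_1}.
\end{equation}
We may assume $\eps=(\delta/r)^\gamma\le\frac12$. Run the step coupling at scale
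$r$ until a step is bad or $\|X\|\notin(\eps r,\Lambda r)$ at the end of a step.
Each path is frozen if it reaches the corner or the level $2\Lambda r$. By
\eqref{fo:norm}, the mean number of steps is at most $C_\Lambda\eps^{-4}$. By
optional stopping, $h(y)-h(y')$ is the expected difference of the two final
values of $h$, both of which lie in $[0,p(2\Lambda r)]$. There are three
outcomes.
\begin{itemize}[leftmargin=18pt]
\item A step is bad. By \eqref{fo:bad}, this has probability at most
$C_\Lambda\eps$.
\item All steps are good and $\|X\|\le\eps r$. Both values are then at most
$p(\eps)p(2r)\le C\eps^{\alpha/2}p(2r)$.
\item All steps are good and $\|X\|\ge\Lambda r$. This has probability at most
$p(1/\Lambda)$. The states still differ by $y-y'$, so the values differ by at
most $\omega(2\Lambda r)$.
\end{itemize}
This proves the first inequality. For the second, note that $h$ is the
expectation of $\min\{1,(\sup_{t<\theta_0}\|X_t\|-1)^+\}$, and use the same
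coupling with $r=1$ and $\Lambda=3$. In the third outcome both paths reach level
$2$. In the second, their running suprema differ by at most $C\eps$, and each
path subsequently reaches level $1$ before the corner with probability at most
$p(2\eps)$. This proves \eqref{fo:DF}.

\emph{Step 3: proof of \eqref{fo:harnack}.} Choose $\Lambda$ so large that
$p(1/\Lambda)\le(2\Lambda)^{\gamma_1/2-\alpha}$, and let
$\bar q(r)=\sup_{r\le r'\le1}p(r')/r'^\alpha\ge1$. Iterating \eqref{fo:DF} from
scale $r$ up to scale $1$ gives
\begin{equation}
\label{fo:holder}
\omega(r)\le C(\delta/r)^{\gamma_1}r^\alpha\bar q(r)\sum_{j\ge0}(2\Lambda)^{-j\gamma_1/2}
\le C(\delta/r)^{\gamma_1}r^\alpha\bar q(r).
\end{equation}
Suppose that $p(r)\ge\eta\,r^\alpha\bar q(r)$ for some $\eta>0$. Choose $y\in rS$
with $h(y)\ge p(r)/4$. By \eqref{fo:holder}, $h\ge p(r)/8$ at all points of $V_+$
within distance $\eps_0r$ of $y$, where $\eps_0$ depends on $\eta$ but not on $r$.
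Since $\mathcal C=V$, the points $\Gamma z_0$ allowed in Lemma~\ref{le:minor} are
dense in $V_+$. Apply that lemma to finitely many of them, which approximate
every point of $S$ within $\eps_0/3$. After scaling, we find $\eps_1,c>0$,
again independent of $r$, such that from any point of $\eps_1rS$ the process
comes within $\eps_0r$ of $y$ before $\theta_0$ with probability at least $c$.
Hence
\begin{equation}
\label{fo:lower}
\underline p(\eps_1r)\ge c\,p(r).
\end{equation}
Take $\eta=\frac12$. By \eqref{fo:fekete} and \eqref{fo:lower}, $p(r)\le Cr^\alpha$
at each scale with $p(r)\ge\frac12r^\alpha\bar q(r)$. For any $r_0$, a scale
$r\ge r_0$ with $p(r)/r^\alpha\ge\frac12\bar q(r_0)$ is of this kind. Thus $\bar q$
is bounded, which is the upper bound in \eqref{fo:harnack}. We may now take
$\eta=1/\sup\bar q$ at every scale, and \eqref{fo:lower} gives the lower bound.

\emph{Step 4: $\alpha<1$.} Let $x\in S$. By \eqref{fo:norm}, and by
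\eqref{fo:doeblin} applied at each level $L^j$,
\[
L^N\PP_x[\tau_{L^N}<\theta_0]\ge c\,\EE_x|K_{\tau_{L^N}\wedge\theta_0}|
\ge c\sum_{j=0}^{N-1}L^j\,\PP_x[\tau_{L^j}<\theta_0].
\]
If $\alpha=1$, then by \eqref{fo:harnack} the left side is bounded in $N$ and the
right side is not.
\end{proof}

The lower bound survives small perturbations of the data. Distances to $V$ are
measured with $\|\cdot\|$.

\begin{lemma}[Escape with drift]
\label{le:escape}
Let $\alpha_1>\alpha$. There is $\eta\in(0,\frac12)$ such that, for every
$\mu\in V$ and $\lambda>0$, there is $c>0$ with
\[
1-\EE^\mu_x\bigl[e^{-\lambda\theta_{\eta r}}\bigr]\ge c\,r^{\alpha_1}
\qquad\text{whenever } x\in D,\ \|x\|=r\le1,\ \dist(x,V)\le\eta r .
\]
\end{lemma}

\begin{proof}
Choose $\Lambda>1$ with $\inf_{x\in S}\PP_x[\tau_\Lambda<\theta_0]>\Lambda^{-\alpha_1}$.
Up to a null set, this event is the open set of paths which exceed level
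$\Lambda$ before hitting the corner. By Proposition~\ref{pr:basic}, there is
therefore $\eta>0$ such that
$\PP^\mu_x[\tau_\Lambda<\theta_\eta]\ge\Lambda^{-\alpha_1}$ whenever $\|x\|=1$,
$\dist(x,V)\le\eta$ and $|\mu|\le\eta$. For $\mu\in V$, the distance from $X$ to
$V$ is constant. We can thus iterate this bound at scales $r,\Lambda r,\dots$
until we pass the level $\eta/(1+|\mu|)$. This succeeds, before
$\theta_{\eta r}$, with probability at least $cr^{\alpha_1}$. From there, by
Lemma~\ref{le:osc}, the time needed for $\|X\|$ to be halved is bounded below
with probability at least $\frac12$.
\end{proof}

\subsection{The exit law and uniqueness}

\begin{proposition}[Conditional ergodicity]
\label{pr:ergodic}
There are $\beta_1,\mu_1>0$ with the following property. For $\mu\in V$ and
$r|\mu|\le\mu_1$, there is a probability measure $\pi_r$ on $rS$ such that
\[
\dTV\bigl(\PP^\mu_x[X_{\tau_r}\in\cdot\mid\tau_r<\theta_0],\pi_r\bigr)\le C(\|x\|/r)^{\beta_1}
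\qquad(x\in V_+,\ 0<\|x\|\le r).
\]
For every solution with data $(0,\mu)$, the law of $X_{\tau_r}$ is $\pi_r$.
\end{proposition}

\begin{proof}
By scaling we take $r=1$. On $S$ define
\[
Q^\mu(x,\cdot)=\PP^\mu_x[X_{\tau_L}/L\in\cdot\,,\ \tau_L<\theta_0],\qquad
q^\mu=c_0\PP^\mu_\fm[X_{\tau_L}/L\in\cdot\,,\ \tau_L<\theta_0].
\]
By \eqref{fo:doeblin}, $\widetilde Q^\mu(x,\cdot)=Q^\mu(x,\cdot)-q^\mu$ is a
nonnegative kernel. By \eqref{fo:norm}, the mass of $q^\mu$ is at least some
$c_1>0$, for all small $\mu$.

\emph{Step 1: continuity at zero drift.} Let $x_j\to x$ in $S$ and $\mu_j\to0$ in
$V$. We claim that $Q^{\mu_j}(x_j,\cdot)\to Q^0(x,\cdot)$ weakly. Along a
subsequence, we may assume that the solutions converge almost surely to a
solution with data $(x,0)$. The times $\tau_L$ converge by Lemma~\ref{le:exit}.
If the limit avoids the corner up to $\tau_L$, so do the approximations for
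large $j$. This settles the case $\alpha=0$.

If $\alpha>0$, we must also show that a path which comes close to the corner is
unlikely to escape. Choose $\Lambda$ with $p(1/\Lambda)<\frac14$. The same limiting
argument gives $\sup_{y\in S}\PP^\mu_y[\tau_\Lambda<\theta_{1/\Lambda}]\le\frac13$
for small $\mu\in V$. Comparison with a biased random walk on the levels
$\Lambda^j$ yields $\PP^\mu_y[\tau_L<\theta_0]\le C\|y\|^c$ on $V_+$, uniformly for
such $\mu$. This proves the claim.

In the same way $q^{\mu_j}\to q^0$. Hence $Q^0$ and $\widetilde Q^0$ map $C(S)$ to
itself, and $Q^\mu\phi\to Q^0\phi$ and $\widetilde Q^\mu\phi\to\widetilde Q^0\phi$
uniformly for $\phi\in C(S)$.

\emph{Step 2: the Harnack inequality with drift.} By \eqref{fo:harnack},
$(Q^0)^l1$ is comparable to $L^{-l\alpha}$, uniformly on $S$ and in $l$. It follows
that $\widetilde Q^0(Q^0)^l1\le(1-c)(Q^0)^{l+1}1$, and so
$(\widetilde Q^0)^N1\le(1-c)^N(Q^0)^N1$. Fix $N$ such that
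$\sup(\widetilde Q^0)^N1\le\frac14\inf(Q^0)^N1$.

Write $Q_j,\widetilde Q_j,q_j$ for the objects with drift $L^{-j}\mu$. They describe
the passage from level $L^{-j}$ to level $L^{1-j}$. By Step 1, if $\mu$ is small
enough, then
\begin{equation}
\label{fo:gap}
\sup\widetilde Q_{j+N}\cdots\widetilde Q_{j+1}1\le\tfrac12\inf Q_{j+N}\cdots Q_{j+1}1
\qquad(j\ge0).
\end{equation}
Let $h_0=1$ and $h_j=Q_jh_{j-1}$. Splitting each kernel in turn gives
\[
h_{j+N}=\widetilde Q_{j+N}\cdots\widetilde Q_{j+1}h_j
+\sum_{l=1}^N\bigl(\widetilde Q_{j+N}\cdots\widetilde Q_{j+l+1}1\bigr)\,q_{j+l}(h_{j+l-1}).
\]
Here $q_{j+l}(h_{j+l-1})\le\inf h_{j+l}\le c_1^{-N}\inf h_{j+N}$. By \eqref{fo:gap},
the ratios $H_j=\sup h_j/\inf h_j$ satisfy $H_{j+N}\le\frac12H_j+Nc_1^{-N}$. Since
$H_j\le c_1^{-N}$ for $j\le N$, they are bounded.

\emph{Step 3: contraction.} The Markov kernel
$\widehat Q_j(x,dy)=Q_j(x,dy)h_{j-1}(y)/h_j(x)$ dominates
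$q_j(dy)h_{j-1}(y)/\sup h_{j-1}$. This measure does not depend on $x$, and its
mass is at least $c_1/H_{j-1}\ge c$. The mixtures of the laws
$\widehat Q_j\cdots\widehat Q_1(x,\cdot)$, $x\in S$, therefore form a decreasing
sequence of sets $\mathcal M_j$ of diameter at most $(1-c)^j$ in total
variation. Let $\pi_1$ be the common point of their closures. If
$0<\|x\|\le L^{-j}$, the conditional exit law from $x$ belongs to $\mathcal M_j$.
This gives the estimate.

Finally, consider a solution from the corner. Wait until it reaches level
$L^{-j}$, follow it until it reaches level $1$ or the corner, and repeat in the
latter case. There are finitely many attempts, and summing over them shows that
the law of $X_{\tau_1}$ belongs to $\mathcal M_j$. As $j$ is arbitrary, this law is
$\pi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to show that the law of each $Z_t$ is determined when $x=0$.
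Conditioning at $\theta_0$ then gives the same for every $x$, and conditioning at
fixed times gives all finite-dimensional distributions.

Suppose first that $\mu\notin V$. A solution started from $\mu t+\Gamma z$ with
$t>0$ never meets $V$. It never hits the corner, so its law is unique.
Lemma~\ref{le:merge} with $x=0$ and $\zeta=0$, together with scaling, gives the
conclusion.

Now let $\mu\in V$. Fix $\lambda>0$, $\alpha_1\in(\alpha,1)$ and a bounded
Lipschitz function $\phi$. Let $u_+(z)$ and $u_-(z)$ be the supremum and the
infimum of $\EE\int_0^\infty e^{-\lambda t}\phi(z+Z_t)\,dt$ over solutions with data
$(0,\mu)$. Both are bounded and Lipschitz. By Lemma~\ref{le:exit}(i), deleting
the part of the path before $\tau_r$ changes this expectation by at most $Cr$.
Conditioning at $\tau_r$ and at the next visit to the corner, we get for small $r$
\[
u_+(z)\le Cr+\EE^\mu_{\pi_r}\Bigl[\int_0^{\theta_0}e^{-\lambda t}\phi(z+Z_t)\,dt
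+e^{-\lambda\theta_0}u_+(z+Z_{\theta_0})\Bigr],
\]
where the last term is zero if $\theta_0=\infty$. The reverse inequality holds for
$u_-$, with $-Cr$. By Lemma~\ref{le:escape}, $\Delta=\sup(u_+-u_-)$ satisfies
$\Delta\le Cr+(1-cr^{\alpha_1})\Delta$. Hence $\Delta\le Cr^{1-\alpha_1}$ for all
small $r$, and $\Delta=0$. Uniqueness of Laplace transforms completes the proof.
\end{proof}

\subsection{Stability in total variation}

In this subsection $\mu=0$. By part (i), $\PP_x$ is now defined for all times. Fix
exponents with
\[
\alpha<\alpha_1<\alpha_2<\min\{1,\alpha+\beta_1\}.
\]
The next lemma provides two competing bounds. The number of visits to a ball of
radius $\rho$ around the corner is at most of order $\rho^{-\alpha_1}$, while each
visit affects expectations by at most order $\rho^{\alpha_2}$.

\begin{lemma}[Estimates at the corner]
\label{le:corner}
\begin{itemize}[leftmargin=24pt]
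\item[(i)] $\PP_x[\|X_\ee\|\le\rho]\le C\rho^{2-\alpha_1}$ for all $x\in D$ and $\rho>0$.
\item[(ii)] Let $\phi$ be Borel, with $|\phi|\le1$ and
$|\phi(z+\zeta)-\phi(z)|\le M|\zeta|$ for all $\zeta\in\ker\Gamma$, where $M\ge1$.
For $\Gamma z\in D$ put $U(z)=\EE_{\Gamma z}\phi(z+Z_\ee)$. Then
\[
|U(z)-U(z')|\le CM\bigl(\|\Gamma z\|+|z-z'|\bigr)^{\alpha_2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $I$ be the supremum over $x$ of
$\EE_x\int_0^\infty e^{-t}\one_{\{\|X_t\|\le\rho\}}dt$. We may assume that $\rho$ is
small, and restrict the supremum to $\|x\|\le\rho$. Then $\dist(X,V)\le\rho$ at all
times. Let $r=\rho/\eta$, with $\eta$ from Lemma~\ref{le:escape}. Stopping at
$\tau_r$ and at the next return to level $\rho$ gives
$I\le Cr^2+(1-cr^{\alpha_1})I$.

(ii) The function $U$ is $M$-Lipschitz along $\ker\Gamma$. Let $\Gamma^+$ be a
linear right inverse of $\Gamma$ on $V$. Fix $\zeta\in\ker\Gamma$ and put
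$u(y)=U(\zeta+\Gamma^+y)$ for $y\in V_+$. For $\|y\|\le r\le1$, the vector
$\Gamma^+y+Z_{\tau_r}-\Gamma^+X_{\tau_r}$ lies in $\ker\Gamma$ and has mean norm at
most $Cr$ under $\PP_y$. By the Markov property,
\[
|u(y)-\EE_yu(X_{\tau_r})|\le CMr .
\]
On the event $\{\theta_0<\tau_r\}$, the conditional law of $X_{\tau_r}$ is exactly
$\pi_r$. Thus \eqref{fo:harnack} and Proposition~\ref{pr:ergodic} give
$\dTV(\cL_y(X_{\tau_r}),\pi_r)\le C(\|y\|/r)^{\alpha+\beta_1}$. If $O(r)$ is the
oscillation of $u$ on $\{\|y\|\le r\}$, it follows that
\[
O(\eps r)\le C\eps^{\alpha+\beta_1}O(r)+CMr\qquad(0<\eps\le1).
\]
Choose $\eps$ with $C\eps^{\alpha+\beta_1}\le\frac12\eps^{\alpha_2}$ and iterate, to
get $O(r)\le CMr^{\alpha_2}$. Taking $\zeta=z-\Gamma^+\Gamma z$ and using the
Lipschitz bound along $\ker\Gamma$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\emph{Step 1: replacement.} Let $\|x\|\le\delta$ with $\delta$ small, and let
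$\phi,U$ be as in Lemma~\ref{le:corner}. Set $U(z)=0$ if $\Gamma z\notin D$. We
compare $\EE_x\phi(Z_\ee)$ with $U(0)=\EE_0\phi(Z_\ee)$ by Lindeberg's method.

Let $2\delta\le\rho\le1$ and $0<s\le\rho^2$. Let $t_0=0<t_1<\cdots$ be the points
of an independent Poisson process of rate $1/s$. We may realize $\ee$ as $t_N$,
where $N\ge1$ is geometric with parameter $s$. With $F=s\phi+(1-s)U$, we have
$U(z)=\EE_{\Gamma z}F(z+Z_{t_1})$ when $\Gamma z\in D$. Telescoping gives
\begin{equation}
\label{fo:lindeberg}
\EE_x\phi(Z_\ee)-U(0)=\sum_{j\ge0}(1-s)^j\,\EE_x\mathcal E(Z_{t_j}),
\qquad \mathcal E(z)=\EE_{x+\Gamma z}F(z+Z_{t_1})-U(z).
\end{equation}
We distinguish three cases.
\begin{itemize}[leftmargin=18pt]
\item If $\Gamma z\notin D$, we use $|\mathcal E(z)|\le1$. This case does not arise
for $j=0$. For $j\ge1$ it requires $\min_iX^i_{t_j}\le C\delta$, which by
Lemma~\ref{le:exit}(ii) has probability at most $C\delta/\sqrt s$, conditionally on
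the previous step.
\item If $\Gamma z\in D$ and $\|x+\Gamma z\|>\rho$, Lemma~\ref{le:step} gives
$|\mathcal E(z)|\le C(\delta/\sqrt s)^\beta+Ce^{-c\rho/\sqrt s}$.
\item If $\Gamma z\in D$ and $\|x+\Gamma z\|\le\rho$, Lemma~\ref{le:corner}(ii) and
the estimate in the first case give
$|\mathcal E(z)|\le2s+C\delta/\sqrt s+CM\rho^{\alpha_2}$.
\end{itemize}
By Lemma~\ref{le:corner}(i), the third case has total weight at most
$1+Cs^{-1}\rho^{2-\alpha_1}$ in \eqref{fo:lindeberg}. Hence, provided
$\delta\le\sqrt s$,
\[
|\EE_x\phi(Z_\ee)-U(0)|\le\frac Cs\Bigl[(\delta/\sqrt s)^\beta+e^{-c\rho/\sqrt s}
+M\rho^{2+\alpha_2-\alpha_1}\Bigr].
\]
Take $s=\rho^{2+(\alpha_2-\alpha_1)/2}$, and take $\rho$ to be a sufficiently small
positive power of $\delta$. The right-hand side is then at most
$CM\delta^{\beta_2}$ for some $\beta_2>0$.

\emph{Step 2: arbitrary test functions.} Let $\phi$ be Borel with $|\phi|\le1$.
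Let $\phi_\eps$ be the average of $\phi(\cdot+\zeta)$ over the ball of radius $\eps$
in $\ker\Gamma$. Step 1 applies to $\phi_\eps$ with $M=C/\eps$. By part (i), we may
use Lemma~\ref{le:merge}. After scaling and integrating in time, it gives
$|\EE_y(\phi-\phi_\eps)(Z_\ee)|\le C(\delta+\eps)^{\beta_0}$ for $y=x$ and $y=0$.
With $\eps=\delta^{\beta_2/2}$, we obtain $\beta_3>0$ such that
\begin{equation}
\label{fo:near}
\dTV\bigl(\cL_x(Z_\ee),\cL_0(Z_\ee)\bigr)\le C\|x\|^{\beta_3}\qquad(x\in D).
\end{equation}

\emph{Step 3: arbitrary starting points.} Let $\|x-x'\|=\delta$ be small, and let
$\eps=\delta^\gamma$. Run the step coupling at scale $1$ for an independent
geometric number of steps with mean $\eps^{-4}$. For each path, the total
duration is exponential with mean one. Interrupt the coupling if steps remain
and $\|X\|\le\eps$. By \eqref{fo:bad}, a bad step occurs before the end or the
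interruption with probability at most $C\eps$. At an interruption, both states
have norm at most $2\eps$ and the remaining durations are again exponential with
mean one, so \eqref{fo:near} applies to both. The total variation distance is
thus at most $C\eps+C\eps^{\beta_3}$. This completes the induction.
\end{proof}

\section{Necessity of Positive Independence}

\begin{theorem}[Failure of uniqueness]
\label{thm:converse}
Assume that the rows of $\sigma$ are nonzero and not positively independent.
There is a completely-$\cS$ matrix $R$ for which two solutions with data
$(0,0)$ have different laws of $X_1$.
\end{theorem}

\begin{proof}
After relabeling and rescaling the coordinates,
$\sigma_{m+1}=\sigma_1+\dots+\sigma_m$ for some $m\ge1$. We take $R$ block diagonal,
equal to the identity on the coordinates beyond $m+1$, and so we may assume
$d=m+1$.

If $m=1$, take $R=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ and
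$B^*_t=\max_{s\le t}(-\sigma_1\cdot W_s)$. Both $K=(B^*,0)$ and $K=(0,B^*)$ give
solutions, and $X^2-X^1$ equals $B^*$ for the first and $-B^*$ for the second.

Let $m\ge2$. For a small $\kappa\in(0,1)$ define
\[
R^j=e_j-\frac{1-\kappa}{m-1}\sum_{i\le m,\ i\ne j}e_i+\kappa e_d\quad(j\le m),
\qquad R^d=(1,\dots,1)^\top .
\]
Every principal submatrix has positive row sums, so $R$ is completely-$\cS$.
Write $Y=(X^1,\dots,X^m)$ and $l(y)=y_1+\dots+y_m$. For every solution without
drift,
\[
\xi_t:=l(Y_t)-X^d_t=\xi_0+(m-1)K^d_t .
\]
A first solution from the corner is obtained by solving the system for $Y$ with
$K^d=0$. Then $X^d=l(Y)\ge0$ and $\xi\equiv0$.

To find a second one, let $\Psi(y)=l(y)+\eta|y|$ and $\Phi=\Psi^{1/2}$ on
$\RR^m_+\setminus\{0\}$. Let $\bar\sigma$ consist of the first $m$ rows of $\sigma$.
Since $|\bar\sigma^\top\nabla\Psi|\ge|\sigma_d|-C\eta$ and
$|\nabla^2\Psi|\le C\eta/\Psi$, we can fix $\eta>0$ such that
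\[
\tr(\bar\sigma\bar\sigma^\top\nabla^2\Phi)
=\frac{\tr(\bar\sigma\bar\sigma^\top\nabla^2\Psi)}{2\Psi^{1/2}}
-\frac{|\bar\sigma^\top\nabla\Psi|^2}{4\Psi^{3/2}}\le0 .
\]
On $\{y_j=0\}$, the derivative of $\Psi$ along the first $m$ coordinates of $R^j$
is at most $\kappa-\eta(1-\kappa)/(m-1)$. We choose $\kappa$ so that this is negative.

Consider a solution from $\eps e_1$. Then $l(Y)\ge\xi\ge\eps$, and $K^d$ increases
only when $l(Y)=\xi$. It\^o's formula gives
\[
\EE\Phi(Y_1)\le C\sqrt\eps+C\,\EE\int_0^1\xi_t^{-1/2}d\xi_t
\le C\sqrt\eps+C\,\EE\sqrt{\xi_1}.
\]
On the other hand $l(Y_1)\ge\sigma_d\cdot W_1$, so $\EE\Phi(Y_1)\ge c$. Let
$\eps\to0$. By Proposition~\ref{pr:basic}, and the uniform integrability given by
Lemma~\ref{le:osc}, we obtain a solution from the corner with
$\EE\sqrt{\xi_1}>0$.
\end{proof}

\section{Viscosity Solutions of the HJB System}

We return to the control problem of Section~\ref{se:cost}. Let $E=[0,T]\times D$,
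and for a smooth function $\psi$ set
\[
G\psi=-\psi_t-\tfrac12\tr(\Sigma\nabla^2\psi)-\mu\cdot\nabla\psi
-\min_{a\in A}\bigl\{\sigma(b+a)\cdot\nabla\psi+f(t,x,a)\bigr\}.
\]

\begin{definition}[Viscosity solution]
A bounded upper semicontinuous function $u$ on $E$ is a subsolution if
$u(T,\cdot)\le g$ and if, at each local maximum $(t,x)$ of $u-\psi$ on $E$ with
$t<T$, at least one of the numbers
\begin{equation}
\label{fo:relaxed}
G\psi(t,x),\qquad -R^i\cdot\nabla\psi(t,x)\quad(i\text{ such that }x_i=0)
\end{equation}
is nonpositive. A bounded lower semicontinuous function $\hat u$ is a
supersolution if $\hat u(T,\cdot)\ge g$ and if at least one of these numbers is
nonnegative at each local minimum of $\hat u-\psi$ with $t<T$. A viscosity
solution is a function which is both.
\end{definition}

\subsection{The Value Function as a Viscosity Solution}

\begin{proposition}[Viscosity inequalities]
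\label{pr:visc}
For every $\sigma$, the value function $v$ is a supersolution and its upper
semicontinuous envelope $v^*$ is a subsolution.
\end{proposition}

\begin{proof}
This is the compactness method of \cite{EHJ}, followed by the local argument
used in \cite[Section 7.1]{CC}. Controlled solutions exist by Girsanov's theorem.
By Lemma~\ref{le:osc} and the convexity of $A$, the laws of $(X,W,K,\int a\,ds)$
with initial condition in a compact set form a compact set. The cost is lower
semicontinuous on it because $f$ is convex in $a$. These laws are stable under
conditioning and concatenation. Therefore $v$ is lower semicontinuous, optimal
laws exist and can be selected measurably, and the dynamic programming principle
holds. Lemma~\ref{le:osc} also gives $v^*(T,\cdot)=g$.

Suppose that $\psi$ touches $v$ from below and all the numbers in
\eqref{fo:relaxed} are negative. They stay negative in a neighborhood. Under an
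optimal control, the finite variation part of $\psi(s,X_s)+\int f\,ds$ is then
strictly increasing until the exit from this neighborhood. This contradicts
dynamic programming. If $\psi$ touches $v^*$ from above and all these numbers are
positive, use the constant control attaining the minimum in $G\psi$, started from
points at which $v$ approaches $v^*$. The finite variation part now decreases at
a rate bounded below, and the mean exit time is bounded below by
Lemma~\ref{le:osc}. This is again a contradiction.
\end{proof}

\subsection{Comparison Principle}

We do not double variables at the corners. Instead we build a reflected process
from a supersolution, treating the boundary pushes as controls on an auxiliary
clock. This device comes from the theory of constrained martingale problems; see
\cite{CK19}.

\begin{lemma}[Supersolutions dominate a cost]
\label{le:super}
Assume that the rows of $\sigma$ are positively independent. Let $\hat u$ be
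bounded and lower semicontinuous on $E$, and satisfy the supersolution
inequalities for $t<T$. For each $(t,x)\in E$ and $\eps>0$, some controlled solution
from $(t,x)$ satisfies
\[
\EE\Bigl[\int_t^Tf(s,X_s,a_s)\,ds+\hat u(T,X_T)\Bigr]\le\hat u(t,x)+\eps .
\]
\end{lemma}

\begin{proof}
Extend $b$ and $f$ by projecting $(t,x)$ onto $E$. Fix $H>T$ and $N\ge1$. Consider
an unconstrained control problem with state $(\mathsf t_s,Y_s)\in\RR^{1+d}$,
$0\le s\le H$, driven by a Brownian motion $B$, in which three kinds of action are
available.
\begin{itemize}[leftmargin=18pt]
\item \emph{Run} with $a\in A$: $d\mathsf t=ds$ and
$dY=[\mu+\sigma(b+a)]ds+\sigma\,dB$, at cost rate $f$.
\item \emph{Push} on face $i$: $d\mathsf t=0$ and $dY=R^i\,ds$, at cost rate
$N(|Y^i|\wedge1)$.
\item \emph{Wait}: the state does not move, at cost rate $N(|T-\mathsf t|\wedge1)$.
\end{itemize}
Every action incurs the additional cost rate $N(\dist((\mathsf t,Y),E)\wedge1)$.

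Let $\tilde u$ equal $\hat u$ on $E$ and $\sup|\hat u|+2N(H-s)$ outside $E$. It is a
bounded lower semicontinuous supersolution of the HJB equation of this problem.
At points of $E$ with $\mathsf t<T$ this is the hypothesis on $\hat u$, and at all
other points the action of waiting gives the required inequality. As terminal
costs take bounded Lipschitz functions increasing, as $N\to\infty$, to
$\tilde u|_{s=H}$. For control problems in the whole space with bounded Lipschitz
data, a bounded supersolution which dominates the terminal cost dominates the
value function \cite[Chapter 4]{Ph}. So some control from $(t,x)$ has cost at most
$\hat u(t,x)+1/N$.

For this control, let $\widehat K^i_s$ and $I_s$ be the times spent pushing on
face $i$ and waiting. Let $\widehat W$ and $\widehat a$ be the integrals of $dB$ and
$a\,ds$ over the running times. The laws of
$(\mathsf t,Y,\widehat W,\widehat K,I,\widehat a)$ are tight as $N\to\infty$. The
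expected penalties stay bounded. Hence, in any limit, $(\mathsf t,Y)$ stays in $E$,
$\widehat K^i$ increases only when $Y^i=0$, and $I$ increases only when
$\mathsf t=T$. Furthermore $\widehat W$ is a continuous martingale with bracket
$(\mathsf t_s-t)\,\mathrm{Id}$, and $d\widehat a=a\,d\mathsf t$ with $a\in A$. By
convexity and lower semicontinuity,
\[
\EE\Bigl[\int_0^Hf(\mathsf t_s,Y_s,a_s)\,d\mathsf t_s+\hat u(\mathsf t_H,Y_H)\Bigr]\le\hat u(t,x).
\]
By Lemma~\ref{le:osc}, $\widehat K$ is constant on each interval on which
$\mathsf t$ is constant. Changing time by the inverse of $\mathsf t$ therefore gives
a continuous controlled solution up to the stopping time $\mathsf t_H$. Continue it
up to $T$ with a constant control. On $\{\mathsf t_H<T\}$ we have $I_H=0$, and so
$\sum_i\widehat K^i_H\ge H-T$. By Lemma~\ref{le:osc} this event has probability at
most $C/(H-T)$. It remains to take $H$ large.
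\end{proof}

\begin{theorem}[Sharp comparison principle]
\label{thm:comparison}
Assume that no row of $\sigma$ is zero.
\begin{itemize}[leftmargin=24pt]
\item[(i)] Suppose that the rows are positively independent. For every
completely-$\cS$ matrix $R$, every $\mu$ and all data as in Section~\ref{se:cost},
each subsolution $u$ and each supersolution $\hat u$ satisfy $u\le v\le\hat u$ on
$E$. The value function is continuous, and it is the unique bounded viscosity
solution.
\item[(ii)] Otherwise, comparison fails for some completely-$\cS$ matrix and some
$g$, already with $T=1$, $A=\{0\}$ and $\mu=0$, $b=0$, $f=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{le:super} gives $v\le\hat u$. For a constant control $a$, the law of
the controlled solution is unique, by Theorem~\ref{thm:main} and Girsanov's
theorem. Apply Lemma~\ref{le:super} to $-u$, with control set $\{a\}$, running cost
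$-f$ and horizon $t'\in(t,T]$. Thanks to uniqueness we may let $\eps\to0$, and the
result holds for \emph{every} solution with this control:
\[
u(t,x)\le\EE\Bigl[\int_t^{t'}f(s,X_s,a)\,ds+u(t',X_{t'})\Bigr].
\]
By successive conditioning, $u(t,x)$ is at most the cost of any controlled solution
whose control is constant on the intervals of a deterministic partition. For a
general controlled solution, remove the drift $b+a$ by Girsanov's theorem, and
approximate $a$ in $L^2$ by adapted $A$-valued step processes. The corresponding
Girsanov densities converge in $L^1$, so the costs converge. Hence $u\le v$. Taking
$u=v^*$ and using Proposition~\ref{pr:visc} shows that $v$ is continuous and is a
viscosity solution.

(ii) Take $R$ from Theorem~\ref{thm:converse}, and a bounded continuous $g$ which
separates the two laws of $X_1$. Write $v_g$ for the value function with terminal
cost $g$. By Proposition~\ref{pr:visc}, $v_g$ is a supersolution. Since the equation
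is linear, $-v_{-g}$ is a subsolution with the same terminal condition. At $(0,0)$
these functions are the infimum and the supremum of $\EE g(X_1)$ over all solutions,
so $v_g(0,0)<-v_{-g}(0,0)$.
\end{proof}

\appendix
\section{Proof of the Minorization}

We prove Lemma~\ref{le:minor}. As long as no two coordinates of $X$ vanish at the
same time, a solution is obtained by applying one-dimensional Skorokhod maps in
succession. It then depends continuously on its starting point, on $\mu$ and on
$W$. Consequently, if a deterministic input produces a trajectory of this kind,
every solution follows that trajectory to any prescribed accuracy with probability
bounded below. The bound is uniform for small $\mu$ and, by a finite covering, for
starting points in a compact set. We call this \emph{steering}.

Choose $\kappa>0$ small in terms of $z_0$, and put
$z_1=(w_0,k_0-2\kappa\one)$, where $\one=(1,\dots,1)$. Thus $k_0-2\kappa\one>0$ and
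$\Gamma z_1>0$. Let $r\le\kappa/2$. There are four stages, and the first three are
allotted a total time of at most $\frac14$.

\emph{Stage 1: entering the interior.} By Lemma~\ref{le:osc}, there is a small
$t_0>0$ such that $|Z|+\|X-x\|\le r/2$ on $[0,t_0]$ with probability at least
$\frac34$. By Lemma~\ref{le:exit}(ii), there is then $\delta>0$ such that $X$ enters
$\{y\ge\delta\one\}$ before $t_0$ with probability at least $\frac34$. We stop at this
entrance time.

\emph{Stage 2: moving by $z_1$.} Start from $y\ge\frac\delta2\one$, with zero drift,
and let the input travel along a segment from $0$ to $(y_i+\eta R_{ii})w^i$ and back.
By \eqref{fo:farkas}, for small $\eta$ this loop increases $K^i$ by $\eta$ and keeps
every other coordinate $X^j$ above $y_j-C\eta>0$. One such loop for each $i$,
followed by the displacement $w_0/N$ of the input, increases $Z$ by $z_1/N$ when $N$
is large. It increases the state by $\Gamma z_1/N>0$, so it can be repeated $N$
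times. We steer along this path, and end with $|Z-z_1|\le r$. Along the way $|Z|$ is
bounded independently of $r$.

\emph{Stage 3: a density for $K$.} For $i=1,\dots,d$ in turn, steer $W$ along $w^i$
until $X^i=\kappa$. Let $B$ be the subsequent increment of
$\sigma_i\cdot W_s+\mu_is$, and let $W^\perp$ be that of the component of $W$
orthogonal to $\sigma_i$. They are independent. During a short fixed time $t_1$,
require
\[
\sup|W^\perp|<\kappa,\qquad \sup B<\kappa,\qquad B_{t_1}>0 .
\]
On this event, $\min B$ has a density which is bounded below on compact subsets of
$(-\infty,0)$. This follows from the classical joint law of the minimum, the maximum
and the endpoint of Brownian motion, together with Girsanov's theorem. As long as
$K^i$ has increased by at most $4\kappa$, the other coordinates of $X$ stay above
$\min_j(\Gamma z_0)_j-C\kappa>0$. The increase of $K^i$ is then
$(-\min B-\kappa)^+/R_{ii}$. Conditionally on the past, the law of the new value of
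$K^i$ therefore dominates a multiple of Lebesgue measure on
$[k_{0,i}-\kappa,k_{0,i}+\kappa]$. At the end of this period $X^i\ge\kappa$, and we
steer $W$ back along $-w^i$ by the same distance, without touching the boundary.

\emph{Stage 4: a density for $W$.} Now $|W-w_0|\le C_1\kappa$ and
$|X-\Gamma z_0|\le C_1\kappa$, with $C_1\ge1$ independent of $\kappa$. Require $W$ to
stay within $2C_1\kappa$ of $w_0$ until time $t$. For small $\kappa$ and $\mu$, the
state remains in the interior, so $K$ does not change. The density of this killed
Brownian motion at time $t$ is bounded below on $\{|w-w_0|<\kappa\}$.

Multiplying the conditional lower bounds proves the minorization. After Stage 1, at
most one coordinate of $X$ vanishes at any time, so the corner is not hit because
$d\ge2$. If $\|x\|=r$, it is not hit during Stage 1 either. \qed

\end{document}
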